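\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\gradF}{\nabla_{W_2}F}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of Nesterov acceleration over probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Li and Gangbo proved that Nesterov's method keeps its Euclidean convergence rates when it is applied to a smooth, geodesically convex functional on the space $\mathcal{P}_2$ of probability measures. Their proof rests on general theorems that transfer differentiability and convexity from $\mathcal{P}_2$ to a Hilbert space of random variables.

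We prove their theorem from the definitions, under the same hypotheses and in every dimension. The only fact about optimal transport that we need is that sending each point to its unique nearest atom is the unique cheapest plan. This fact bounds the second derivative of a function of one real variable, and Taylor's formula then gives both inequalities used in the classical energy estimate. The same inequalities yield the heavy-ball rate, and bounds for the particle method that do not depend on the number of particles.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in inference, mean-field learning and statistical physics have a probability measure as their unknown. They take the form
\begin{equation}\label{eqn:problem}
m_F=\min_{\rho\in\Ptwo}F[\rho],
\end{equation}
where $\Ptwo$ consists of the Borel probability measures on $\R^d$ whose second moment is finite. For an $L$-smooth convex function on $\R^d$, Nesterov's method~\cite{N83,N04} reduces the optimality gap to $\mathcal{O}(1/k^2)$ in $k$ steps, and to $\mathcal{O}((1-\sqrt{m/L})^k)$ if the function is $m$-strongly convex.

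Chen, Li, Tse and Wright~\cite{CLTW} brought momentum to~\eqref{eqn:problem} in continuous time by evolving a measure on phase space. Tanaka~\cite{Tanaka} obtained discrete-time acceleration under convexity and smoothness conditions stated for transport maps. Tang, Li and Gangbo then showed that a discrete phase-space scheme attains both Euclidean rates under geodesic convexity and a Lipschitz condition on the Wasserstein gradient. This is their main theorem~\cite[Theorem~3.2]{TLG}, and it is the subject of this paper.

The difficulty is that Wasserstein differentiability and geodesic convexity concern \emph{optimal} couplings, whereas momentum produces couplings that need not be optimal. The proof in~\cite{TLG} passes to Lions' lift $\tF(X)=F[X_\#\nu]$, defined on the random variables of a fixed non-atomic probability space, and invokes two substantial results.
\begin{itemize}
\item \textbf{Differentiability of the lift.} By a theorem of Gangbo and Tudorascu~\cite{GT}, Wasserstein differentiability of $F$ is equivalent to Fr\'echet differentiability of $\tF$, and the two gradients correspond.
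\item \textbf{Convexity of the lift.} A differentiable, geodesically convex $F$ has a convex lift. This is quoted in~\cite{TLG} from Gangbo and M\'esz\'aros~\cite{GM}. The most elementary proof we know that covers all dimensions is Parker's~\cite[Theorem~1.1]{Parker}. He reduces to discrete measures, examines the collision times of their atoms, and uses cyclical monotonicity to show that short pieces of an interpolation are geodesics. He then differentiates along each piece, using the uniqueness of optimal plans inside a geodesic, matches the one-sided derivatives, and glues the pieces. Cavagnari, Savar\'e and Sodini~\cite{CSS} independently developed the discrete approach. They show that continuity of $F$ suffices when $d\ge2$, where collisions can be perturbed away; see also~\cite[Section~5.6]{Bertucci}.
\end{itemize}
Later work on composite objectives also goes through such transfer theorems. Ushiyama et al.~\cite{UFFFI} quote~\cite{GT} and extend Parker's theorem to constraint sets, and Nyl\"of et al.~\cite[Proposition~9]{NNPFKL} obtain convexity of the lift from~\cite{Parker,CSS}. This suggests a question:

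\begin{center}
\emph{Can the accelerated rates be derived directly from the definitions, without this theory?}
\end{center}

They can. Move a finitely valued random variable $X_t$ along a line. For small $h$, one recovers $X_t$ from $X_{t+h}$ by rounding to the nearest value of $X_t$, so their joint law is the only optimal coupling. The definitions of gradient and convexity therefore apply to $t\mapsto\tF(X_t)$ as they stand, and one-variable calculus does the rest.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{One elementary estimate in place of the transfer theorems.} Proposition~\ref{prop:key} supplies everything that the rates require from \cite[Propositions~2.2--2.4]{TLG}. Its proof does not use the Gangbo--Tudorascu theorem. Compared with Parker's argument, it also dispenses with cyclical monotonicity, the structure theory of geodesics, the analysis of collisions and the gluing step. Beyond calculus, it uses only the density of simple functions in $L^2$ and the fact that a Lipschitz function on $\R$ is the integral of its derivative.
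\item \textbf{No fixed reference space.} The estimate holds on every probability space, with or without atoms. We can thus run the algorithm on a coupling of the initial measure and a minimizer, and no optimal plan has to be realized by random variables on a given space. Proposition~\ref{prop:key} and the energy estimate that follows it form the entire proof of the main theorem, Theorem~\ref{thm:nes}.
\item \textbf{Two by-products.} We recover the heavy-ball theorem of~\cite{TLG} with a better contraction factor. We also show that the particle method satisfies the Nesterov bounds in expectation, with no sampling error term.
\end{enumerate}

The statement of Proposition~\ref{prop:key} follows from the works cited above; what we contribute is the shorter route to it and to the rates. The idea of reducing to discrete measures, whose small displacements are optimal, is due to Parker~\cite[Lemmas~3.4 and~3.5]{Parker} and to Cavagnari, Savar\'e and Sodini~\cite[Section~6.1]{CSS}. Wu and Zhang~\cite{WZ} use a similar reduction to study the Lions derivative. Optimality of nearest-point maps is a standard observation in quantization~\cite{GL}. The energy estimate is classical~\cite{N83,BT,WRJ}, and our version is close to that of Liu~\cite{Liu}. We include it so that the proof is complete.

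Section~\ref{sec:background} fixes the notation and hypotheses. Section~\ref{sec:main} recalls the algorithms and contains the theorems and their proofs.

\section{Background}\label{sec:background}

We recall the Euclidean methods in Section~\ref{sec:agd}, state the hypotheses on $F$ in Section~\ref{sec:wass}, and introduce the lift in Section~\ref{sec:lift}. The Euclidean norm is written $|\cdot|$.

\subsection{Accelerated Gradient Descent}\label{sec:agd}

Fix $L>0$ and $m\ge0$. For a function $f$ on $\R^d$, Nesterov's iteration is
\[
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-s\nabla f(y_k).
\]
As in~\cite{TLG}, the step size is $s=1/L$ and the momentum is chosen as follows:
\begin{align}
m>0:&\qquad \kappa_k=\kappa:=\sqrt{L/m},\qquad \beta_k=\frac{\kappa-1}{\kappa+1};\label{eqn:par_sc}\\
m=0:&\qquad \kappa_0=1,\qquad \kappa_{k+1}=\frac{1+\sqrt{1+4\kappa_k^2}}{2},\qquad \beta_k=\frac{\kappa_k-1}{\kappa_{k+1}}.\label{eqn:par_c}
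\end{align}
Polyak's heavy-ball iteration~\cite{Polyak} is $x_{k+1}=x_k+\beta(x_k-x_{k-1})-s\nabla f(x_k)$. For $m>0$ we use the parameters of~\cite{SDJS,TLG}:
\begin{equation}\label{eqn:par_hb}
s=\frac{m}{16L^2},\qquad a:=\sqrt{ms}=\frac{m}{4L},\qquad \beta=\frac{1-a}{1+a}.
\end{equation}

\subsection{Basics of Wasserstein Space}\label{sec:wass}

Write $T_\#\nu$ for the image of a measure $\nu$ under a map $T$, and $\Pi(\rho,\eta)$ for the set of couplings of $\rho,\eta\in\Ptwo$. The Wasserstein distance is given by
\[
W_2^2(\rho,\eta)=\inf_{\gamma\in\Pi(\rho,\eta)}\int|x-y|^2\,d\gamma(x,y),
\]
and a coupling is \emph{optimal} if it attains the infimum. The following are the hypotheses of \cite[Theorems~3.1 and~3.2]{TLG}, with the definitions written out.

\begin{assumption}\label{assum}
The functional $F:\Ptwo\to\R$ has these properties.
\begin{enumerate}
\item[\textup{\textbf{(D)}}] \textup{Differentiability.} For each $\rho$ there is a vector field $\gradF[\rho]\in L^2(\rho)$ such that, for every $\eta$ and some optimal $\gamma\in\Pi(\rho,\eta)$,
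\[
F[\eta]-F[\rho]=\int\gradF[\rho](x)\cdot(y-x)\,d\gamma(x,y)+o\bigl(W_2(\rho,\eta)\bigr).
\]
\item[\textup{\textbf{(S)}}] \textup{Smoothness.} For all $\rho,\eta$ and all $x,y\in\R^d$,
\[
\bigl|\gradF[\rho](x)-\gradF[\eta](y)\bigr|\le\frac L2\bigl(|x-y|+W_2(\rho,\eta)\bigr).
\]
\item[\textup{\textbf{(C)}}] \textup{Geodesic $m$-convexity.} For all $\rho,\eta$, every optimal $\gamma\in\Pi(\rho,\eta)$ and every $\tau\in[0,1]$,
\[
F\bigl[((1-\tau)x+\tau y)_\#\gamma\bigr]\le(1-\tau)F[\rho]+\tau F[\eta]-\frac m2\tau(1-\tau)W_2^2(\rho,\eta).
\]
\end{enumerate}
\end{assumption}

As in~\cite{TLG}, the minimum in~\eqref{eqn:problem} is understood to be attained, and $\rho^\star$ denotes any minimizer. For $m>0$ attainment is automatic; see Remark~\ref{rem:existence}.

\subsection{Hilbert Space Lifting}\label{sec:lift}

Let $(\Omega,\nu)$ be any probability space. Let $L^2(\nu)$ be the space of square-integrable maps $\Omega\to\R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $X\in L^2(\nu)$ set
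\[
\tF(X):=F[X_\#\nu],\qquad G(X):=\gradF[X_\#\nu]\circ X\in L^2(\nu).
\]
The second formula is only a definition. We do not assume that $G$ is the gradient of $\tF$.

Since $(X,Y)_\#\nu$ is a coupling, $W_2(X_\#\nu,Y_\#\nu)\le\|X-Y\|$. Hence $\tF$ is continuous, by (D) and the Cauchy--Schwarz inequality. Likewise (S) and the triangle inequality in $L^2(\nu)$ give, as in \cite[Section~3.1]{UFFFI},
\begin{equation}\label{eqn:lip}
\|G(X)-G(Y)\|\le\frac L2\bigl(\|X-Y\|+W_2(X_\#\nu,Y_\#\nu)\bigr)\le L\|X-Y\|.
\end{equation}

\section{Main Results}\label{sec:main}

Section~\ref{sec:algorithms} writes the algorithms of~\cite{TLG} in terms of random variables. Section~\ref{sec:convergence} proves their convergence rates.

\subsection{Algorithms}\label{sec:algorithms}

Both methods evolve a joint law $\mu_k$ of position $x$ and velocity $v$, and output its position marginal $\rho_k$.

\medskip
\noindent\textbf{Nesterov's Method.} Start from $\mu_0=\rho_0\otimes\delta_0$. For $k\ge1$, obtain $\mu_k$ by pushing $\mu_{k-1}$ forward under the two successive maps
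\begin{equation}\label{eqn:nes_measure}
\begin{aligned}
(x,v)&\mapsto(y,v):=\bigl(x+\sqrt s(1+\beta_k)v,\;v\bigr),\\
(y,v)&\mapsto\bigl(y-\sqrt s\beta_kv,\;\beta_kv-\sqrt s\,\gradF[\hat\rho_k](y)\bigr),
\end{aligned}
\end{equation}
where $\hat\rho_k$ is the law of $y$.

Take any $X_0\in L^2(\nu)$ with law $\rho_0$, put $V_0=0$, and apply these maps pointwise to obtain $(X_{k-1},V_{k-1})\mapsto(Y_k,V_{k-1})\mapsto(X_k,V_k)$. By induction $Y_k$ has law $\hat\rho_k$ and $(X_k,V_k)$ has law $\mu_k$. In particular the gradient term is $G(Y_k)$. Eliminating $V_{k-1}=(X_k-X_{k-1})/\sqrt s$ gives
\begin{equation}\label{eqn:nes_lift}
X_1=X_0,\qquad Y_k=X_k+\beta_k(X_k-X_{k-1}),\qquad X_{k+1}=Y_k-\tfrac1LG(Y_k)\qquad(k\ge1).
\end{equation}

\medskip
\noindent\textbf{The Heavy-Ball Method.} Start from $\mu_0=\bigl(\mathrm{Id},-\frac{2\sqrt s}{1+a}\gradF[\rho_0]\bigr)_\#\rho_0$. Push forward first by $(x,v)\mapsto(x+\sqrt s\,v,v)$, which produces the position marginal $\rho_k$, and then by $(x,v)\mapsto(x,\beta v-\sqrt s\,\gradF[\rho_k](x))$. The same pointwise construction gives $X_k\in L^2(\nu)$ with law $\rho_k$ and
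\begin{equation}\label{eqn:hb_lift}
X_{k+1}=X_k+\beta(X_k-X_{k-1})-sG(X_k)\qquad(k\ge1).
\end{equation}

\subsection{Convergence Analysis}\label{sec:convergence}

We treat the iterations on measures first and their particle versions afterwards.

\subsubsection{Convergence of the Measure-Level Iterations}

The two theorems are numbered as in~\cite{TLG}. The first appears there with $m/(16L)$ in place of $m/(4L)$.

\begin{theorem}[Heavy-ball rate]\label{thm:hb}
Let Assumption~\ref{assum} hold with $m>0$, and let $\rho_0\in\Ptwo$. The heavy-ball iterates with parameters~\eqref{eqn:par_hb} satisfy
\[
F[\rho_k]-m_F=\mathcal{O}\Bigl(\bigl(1+\tfrac{m}{4L}\bigr)^{-k}\Bigr).
\]
\end{theorem}

\begin{theorem}[Nesterov rates]\label{thm:nes}
Let Assumption~\ref{assum} hold, let $\rho_0\in\Ptwo$, and let $\rho_k$ be generated by~\eqref{eqn:nes_measure} with $s=1/L$. The following bounds hold for every $k\ge1$.
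\begin{enumerate}
\item[\textup{\textbf{(i)}}] If $m>0$ and the momentum is~\eqref{eqn:par_sc}, then
\[
F[\rho_k]-m_F\le\frac{L+m}{2}\Bigl(1-\sqrt{\frac mL}\Bigr)^{k-1}W_2^2(\rho_0,\rho^\star).
\]
\item[\textup{\textbf{(ii)}}] If $m=0$ and the momentum is~\eqref{eqn:par_c}, then
\[
F[\rho_k]-m_F\le\frac{8L}{(k+2)^2}\,W_2^2(\rho_0,\rho^\star).
\]
\end{enumerate}
In particular the gap is $\mathcal{O}((1-\sqrt{m/L})^k)$ in case \textup{(i)} and $\mathcal{O}(1/k^2)$ in case \textup{(ii)}.
\end{theorem}

The exponent in (i) is $k-1$ because the scheme starts at rest, so that $\rho_1=\rho_0$. Both theorems rest on the next estimate, in which the joint law of $X$ and $Y$ is arbitrary.

\begin{proposition}[Quadratic bounds along any coupling]\label{prop:key}
Under Assumption~\ref{assum}, for every probability space $(\Omega,\nu)$ and all $X,Y\in L^2(\nu)$,
\begin{equation}\label{eqn:key}
\frac m2\|Y-X\|^2\le\tF(Y)-\tF(X)-\langle G(X),Y-X\rangle\le\frac L2\|Y-X\|^2.
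\end{equation}
\end{proposition}

\begin{proof}
Since $\tF$ and $G$ are continuous, we may assume that $X$ and $Y$ take finitely many values. Put $H=Y-X$, $X_t=X+tH$ and $\varphi(t)=\tF(X_t)$.

Fix $t\in\R$ and let $A$ be the finite set of values of $X_t$. Let $h\in\R$ be so small that $2|h|\max|H|$ is less than the distance between any two distinct points of $A$. Then each value $y$ of $X_{t+h}$ has a unique nearest point $p(y)$ in $A$, and $p(X_{t+h})=X_t$. Any coupling $\gamma$ of the laws of $X_t$ and $X_{t+h}$ has $x\in A$ almost surely, so
\[
\int|x-y|^2\,d\gamma\ge\int|p(y)-y|^2\,d\gamma=h^2\|H\|^2,
\]
with equality exactly when $x=p(y)$ almost surely. Thus $(X_t,X_{t+h})_\#\nu$ is the only optimal coupling, and the two laws are at distance $|h|\,\|H\|$.

For this coupling, (D) reads $\varphi(t+h)-\varphi(t)=h\langle G(X_t),H\rangle+o(|h|)$. Hence $\varphi'(t)=\langle G(X_t),H\rangle$ for every $t$, and $\varphi'$ is $L\|H\|^2$-Lipschitz by~\eqref{eqn:lip}. For the same coupling, (C) reads
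\[
\varphi(t+\tau h)-\varphi(t)\le\tau\bigl(\varphi(t+h)-\varphi(t)\bigr)-\frac m2\tau(1-\tau)h^2\|H\|^2.
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we get
\[
\varphi(t+h)-\varphi(t)-h\varphi'(t)\ge\frac m2h^2\|H\|^2\qquad\text{for all small }h.
\]
Wherever $\varphi''(t)$ exists, the left side is $\frac12h^2\varphi''(t)+o(h^2)$. Since $\varphi'$ is Lipschitz, we conclude that $m\|H\|^2\le\varphi''\le L\|H\|^2$ almost everywhere, and that the middle term of~\eqref{eqn:key} equals
\[
\varphi(1)-\varphi(0)-\varphi'(0)=\int_0^1(1-t)\varphi''(t)\,dt.
\]
Both bounds follow.
\end{proof}

\begin{remark}[Collisions]
If atoms meet at time $t$, the coupling above splits an atom of the law of $X_t$. This needs no separate treatment, because we express $X_t$ as a function of $X_{t+h}$. The admissible size of $h$ depends on $t$, and no uniformity in $t$ is used.
\end{remark}

Note that~\eqref{eqn:key} forces $m\le L$. What remains is the classical energy estimate, which we carry out for both cases together.

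\begin{proof}[Proof of Theorem~\ref{thm:nes}]
Let $\nu$ be any coupling of $\rho_0$ and $\rho^\star$, and let $X_0$ and $X^\star$ be the two coordinate maps on $\Omega=\R^d\times\R^d$. Define $X_k$ and $Y_k$ by~\eqref{eqn:nes_lift}, and let $e_k:=\tF(X_k)-\tF(X^\star)=F[\rho_k]-m_F$. For $k\ge1$ set
\[
Z_k:=X_k-X^\star+(\kappa_k-1)(X_k-X_{k-1}),\qquad E_k:=e_k+\frac{L}{2\kappa_k^2}\|Z_k\|^2.
\]
Fix $k\ge1$ and write $\theta=1/\kappa_{k+1}\in(0,1]$. We claim that $E_{k+1}\le(1-\theta)E_k$.

Put $G_k=G(Y_k)$ and $U=X_k-X^\star+\kappa_{k+1}(Y_k-X_k)$, so that
\[
\theta U=(1-\theta)(Y_k-X_k)+\theta(Y_k-X^\star),\qquad \theta Z_{k+1}=\theta U-\tfrac1LG_k.
\]
Proposition~\ref{prop:key} with base point $Y_k$ gives
\begin{align}
\tF(X_{k+1})&\le\tF(Y_k)-\tfrac1{2L}\|G_k\|^2,\label{eqn:descent}\\
\tF(Y_k)&\le\tF(X_k)+\langle G_k,Y_k-X_k\rangle,\notag\\
\tF(Y_k)&\le\tF(X^\star)+\langle G_k,Y_k-X^\star\rangle-\tfrac m2\|Y_k-X^\star\|^2.\notag
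\end{align}
Add these with weights $1$, $1-\theta$ and $\theta$. The terms containing $G_k$ sum to
\[
\langle G_k,\theta U\rangle-\frac1{2L}\|G_k\|^2=\frac{L\theta^2}{2}\bigl(\|U\|^2-\|Z_{k+1}\|^2\bigr),
\]
and therefore
\begin{equation}\label{eqn:step}
E_{k+1}\le(1-\theta)e_k+\frac{L\theta^2}{2}\|U\|^2-\frac{m\theta}{2}\|Y_k-X^\star\|^2.
\end{equation}
If $m=0$, then~\eqref{eqn:par_c} gives $U=Z_k$ and $1-\theta=\kappa_k^2\theta^2$, so the right side equals $(1-\theta)E_k$. If $m>0$, then~\eqref{eqn:par_sc} gives $L\theta^2=m$ and $Z_k=X_k-X^\star+(\kappa+1)(Y_k-X_k)$. Hence $U=(1-\theta)Z_k+\theta(Y_k-X^\star)$, and so
\[
\|U\|^2\le(1-\theta)\|Z_k\|^2+\theta\|Y_k-X^\star\|^2.
\]
Inserting this in~\eqref{eqn:step} proves the claim.

To bound $E_1$, let $r=\|X_0-X^\star\|=\|Z_1\|$. As in~\eqref{eqn:descent}, a gradient step from $X^\star$ lowers $\tF$ by at least $\|G(X^\star)\|^2/(2L)$, so minimality gives $G(X^\star)=0$. Then $e_1=e_0\le Lr^2/2$ by~\eqref{eqn:key}, and $E_1\le\frac L2(1+\kappa_1^{-2})r^2$.

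In case (i), the claim now yields
\[
e_k\le E_k\le\frac{L+m}{2}\Bigl(1-\sqrt{\frac mL}\Bigr)^{k-1}r^2.
\]
In case (ii), it says that $\kappa_k^2E_k$ is nonincreasing. Since $\kappa_1^2<3$ and $\kappa_k\ge1+k/2$,
\[
e_k\le\frac{\kappa_1^2E_1}{\kappa_k^2}\le\frac{2Lr^2}{\kappa_k^2}\le\frac{8Lr^2}{(k+2)^2}.
\]
Finally, $e_k$ does not depend on $\nu$, and the infimum of $r^2$ over $\nu$ is $W_2^2(\rho_0,\rho^\star)$.
\end{proof}

The main theorem is now proved, and we turn to the by-products. For the heavy-ball method we use a discrete form of the usual energy of the damped oscillator; compare~\cite{WRJ,SDJS}.

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
Take $\nu$, $X_0$, $X^\star$ and $e_k$ as above, with $X_k$ now satisfying~\eqref{eqn:hb_lift}. For $k\ge1$ put
\[
G_k=G(X_k),\qquad D_k=X_k-X_{k-1},\qquad R_k=X_k-X^\star,\qquad P_k=(1-a)D_k+aR_k.
\]
Then $D_{k+1}=\beta D_k-sG_k$ and $P_{k+1}=D_{k+1}+aR_k$. Expanding the squares shows that
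\begin{equation}\label{eqn:hb_identity}
\|P_{k+1}+sG_k\|^2=\|\beta D_k+aR_k\|^2=\frac{\|P_k\|^2+a^3\|R_k\|^2}{1+a}-a\beta^2\|D_k\|^2.
\end{equation}
By Proposition~\ref{prop:key}, $\langle G_k,D_{k+1}\rangle\ge e_{k+1}-e_k-\frac L2\|D_{k+1}\|^2$ and $\langle G_k,R_k\rangle\ge e_k+\frac m2\|R_k\|^2$. As $ms=a^2$, these give
\[
2s\langle G_k,P_{k+1}\rangle\ge2se_{k+1}-2s(1-a)e_k+a^3\|R_k\|^2-Ls\|D_{k+1}\|^2.
\]
Moreover $Ls\|D_{k+1}\|^2\le a\beta^2\|D_k\|^2+s^2\|G_k\|^2$, because $2Ls\le a\le1$. Expanding the left side of~\eqref{eqn:hb_identity} and inserting these two bounds, we obtain
\[
2se_{k+1}+\|P_{k+1}\|^2\le2s(1-a)e_k+\frac{\|P_k\|^2}{1+a}\le\frac{2se_k+\|P_k\|^2}{1+a}.
\]
Since $a=m/(4L)$, the theorem follows by iteration.
\end{proof}

\subsubsection{Convergence of the Particle Method}

The particle method of~\cite{TLG} is the scheme~\eqref{eqn:nes_measure} started from the empirical measure $\overline\rho_0^N$ of $N$ independent samples of $\rho_0$. Denote its phase-space iterates by $\overline\mu_k^N$ and their position marginals by $\overline\rho_k^N$. Theorem~\ref{thm:nes} applies to each realization.

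To average the resulting bound, we choose a convenient minimizer. Apply~\eqref{eqn:key} with $Y$ of law $\rho$ and with $X$ constant, equal to the mean $\bar x$ of $\rho$. Then $G(X)$ is constant, the inner product vanishes, and
\begin{equation}\label{eqn:jensen}
F[\rho]\ge F[\delta_{\bar x}]+\frac m2\int|x-\bar x|^2\,d\rho(x).
\end{equation}
So if $x^\star$ is the mean of $\rho^\star$, then $\delta_{x^\star}$ is also a minimizer. This property of functionals with a convex lift is known; see \cite[Theorem~2.12]{DFN} and \cite[Section~1.2]{UFFFI}.

\begin{corollary}[Particle rates]
Under Assumption~\ref{assum}, for all $N\ge1$ and $d\ge1$, both bounds of Theorem~\ref{thm:nes} hold with $F[\rho_k]$ replaced by $\mathbb{E}\,F[\overline\rho_k^N]$ and $\rho^\star$ replaced by $\delta_{x^\star}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:nes} to $\overline\rho_0^N$ and $\delta_{x^\star}$, and take expectations, using
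\[
\mathbb{E}\,W_2^2(\overline\rho_0^N,\delta_{x^\star})=\int|x-x^\star|^2\,d\rho_0(x)=W_2^2(\rho_0,\delta_{x^\star}).\qedhere
\]
\end{proof}

\begin{remark}[Existence of a minimizer]\label{rem:existence}
Neither~\eqref{eqn:key} nor~\eqref{eqn:jensen} presupposes a minimizer. If $m>0$, the continuous function $x\mapsto F[\delta_x]$ is coercive by~\eqref{eqn:key}, so it attains its minimum. By~\eqref{eqn:jensen}, the corresponding Dirac mass minimizes $F$.
\end{remark}

\begin{remark}[Distance between trajectories]
A separate result, \cite[Theorem~3.3]{TLG}, compares $\overline\mu_k^N$ with $\mu_k$. It does not involve convexity, and we do not claim to shorten its proof. Its stability step needs only~\eqref{eqn:lip}. Indeed, the two maps in~\eqref{eqn:nes_measure} act on $L^2(\nu)\times L^2(\nu)$ with Lipschitz constants at most $1+2\sqrt s$ and $1+(1+L)\sqrt s$. Letting $\nu$ range over $\Pi(\rho_0,\overline\rho_0^N)$ gives the estimate found there,
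\[
W_2(\mu_k,\overline\mu_k^N)\le e^{(3+L)k\sqrt s}\,W_2(\rho_0,\overline\rho_0^N).
\]
By~\cite[Theorem~1]{FG}, $\mathbb{E}\,W_2(\rho_0,\overline\rho_0^N)=\mathcal{O}(N^{-1/d})$ if $d>4$ and $\rho_0$ has a finite moment of some order $q>2d/(d-2)$. The third moment assumed in~\cite{TLG} meets this condition when $d\ge7$. For $d=5$ and $d=6$, the argument requires the higher moment.
\end{remark}

\end{document}
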